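# Which Aggregate Functions Have a Tractable Shapley Value? A Conditional Classification Beyond Simple Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate conjunctive query evaluates a conjunctive query (CQ), maps each answer to a number by a value function, and aggregates the resulting bag. For several common aggregate functions, Standke and Kimelfeld (2025) determined the CQs on which the Shapley value of a fact is tractable, provided that the value function is localized on one atom. They asked for classifications that cover wide classes of aggregate functions, and they left non-localized value functions open.

We consider *all* rational-valued aggregate functions computable in polynomial time, over non-Boolean CQs without self-joins. Assuming that $k$-Clique is hard for circuits (a non-uniform, almost-everywhere form of FPT ≠ W[1]), we show that tractability is governed by three properties of the function: being a polynomial in the multiplicities, being a U-statistic, and being a short sum of existence tests. For localized value functions, these properties decide tractability on every CQ that is not q-hierarchical. For arbitrary value functions, they decide it on every CQ that is not *simple*, that is, q-hierarchical with the free variables of each component in one atom. The same classification holds for expected values over tuple-independent databases. Finally, we prove unconditionally that tractability on single-atom CQs (with projection) implies tractability on all sq-hierarchical CQs with localized value functions. This answers another question of Standke and Kimelfeld.

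## 1 Introduction

The Shapley value [18] is a standard measure of the contribution of a database fact to a query result. We study its data complexity for *aggregate conjunctive queries* $\alpha\circ\tau\circ Q$. Here $Q$ is a CQ, the *value function* $\tau$ assigns a number to each answer, and the *aggregate function* $\alpha$ maps the bag of these numbers to a number. Throughout, CQs are non-Boolean and have no self-joins, and $\alpha$ and $\tau$ are rational-valued and computable in polynomial time.

Livshits, Bertossi, Kimelfeld, and Sebag [13] showed that sum and count are tractable exactly on the ∃-hierarchical CQs. Standke and Kimelfeld [19] found the corresponding *frontiers* of other functions, for $\tau$ determined by a single atom. These are the all-hierarchical CQs for min, max, and count-distinct, the q-hierarchical CQs for average and quantiles, and the sq-hierarchical CQs for has-duplicates. Algorithms for min and max were obtained independently in [3], and closed forms for variance over a single stream window appear in [11]. Specific aggregate functions have also been studied over probabilistic databases [8, 16].

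These results treat one function at a time. They do not say which property of a function determines its frontier, or whether a user-defined function could be tractable on complex joins for an entirely different reason. Standke and Kimelfeld pose three related problems:

- classify wide classes of aggregate functions;
- handle non-localized value functions;
- decide whether tractability always extends from a single relation to the sq-hierarchical CQs.

**Contributions.** We address all three, with no structural assumption on $\alpha$. Three families of functions emerge.

- *Polynomials* sum a kernel over all sub-bags of bounded size.
- *U-statistics* do the same with a kernel that may depend on the size of the bag.
- *Sparse* functions are short, efficiently computable linear combinations of tests of the form "no answer from $T$ is present."

Every polynomial is a sparse U-statistic. Call a CQ *guarded* if one atom contains all free variables, and *simple* if it is q-hierarchical and all of its connected components are guarded. Our main result (Theorem 3.2) is that, if $k$-Clique is hard for circuits (Hypothesis 2.2), then the frontiers are those of Table 1.

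| Aggregate function | Examples | All value functions | Localized value functions |
|---|---|---|---|
| polynomial | sum, count | ∃-hierarchical | ∃-hierarchical |
| sparse U-statistic, not a polynomial | "count $\ge k$" | all-hierarchical | all-hierarchical |
| sparse, not a U-statistic | min, max, count-distinct | guarded all-hierarchical | all-hierarchical |
| U-statistic, not sparse | average, variance | q-hierarchical | q-hierarchical |
| all others | quantiles, has-duplicates | *contained in* simple | *contained in* q-hierarchical |

*Table 1. The tractable CQs for every nonzero aggregate function, under Hypothesis 2.2.*

The table decides tractability for every aggregate function on every CQ that is not simple. Its last row is only a containment, and we do not determine the exact frontier of each function in that row. The containment cannot be improved, however, since one such function is tractable on all simple CQs (Proposition 7.1). The fourth row shows that average is tractable on Cartesian products for every value function, contrary to a conjecture in [19, Section 7.3].

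We also answer the third problem positively, with no complexity assumption (Theorem 7.2). Tractability on the CQ $Q(x)\leftarrow R(x,y)$ implies tractability on all sq-hierarchical CQs, for localized value functions.

The main difficulty is to prove hardness for a function about which we know only that it lies outside a family. We use two arguments.

The first concerns the CQ $Q(x)\leftarrow R(x,y),S(y)$. Its Shapley values determine the expected aggregate when each fact is present with probability $p$. At the formal value $p=2$, existence tests become parity tests. Parities let us hash the terms of any long expansion of $\alpha$ onto the candidate cliques of a graph.

The second argument turns a single nonzero high-order difference of $\alpha$ into a clique counter. Unwanted terms are removed in one of two ways, depending on whether this difference survives arbitrarily many further differences.

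**Organization.** Section 2 gives the definitions. Section 3 states the main theorem and develops common tools. Section 4 treats sparse functions, and Section 5 treats polynomials and U-statistics. Section 6 completes the classification, Section 7 discusses the remaining CQs, and Section 8 concludes.

## 2 Preliminaries

**Sets and bags.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. *Values* are rationals written in binary, and bags are given as lists. For a list $a_1,\dots,a_n$ of values and $S\subseteq[n]$, we write $a_S$ for the bag of the $a_i$ with $i\in S$.

**The Shapley value.** Let $\nu$ be a real function on the subsets of a set of players. Let $C_p$ contain each player other than $f$ independently with probability $p$. We use Owen's formula [15]:

$$\mathrm{Shapley}(f,\nu)=\int_0^1 \mathbb E\big[\nu(C_p\cup\{f\})-\nu(C_p)\big]\,dp. \tag{1}$$

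This is linear in $\nu$. It is unaffected by adding a constant to $\nu$ or by deleting players that never affect $\nu$.

Since the Hilbert matrix is invertible, a polynomial $P$ of degree at most $r$ can be computed from its *moments* $\int_0^1p^jP(p)\,dp$ for $j=0,\dots,r$. The same holds with $(1-p)^j$ in place of $p^j$.

**Hierarchical CQs.** Database constants are binary strings. Let $\mathrm{at}(x)$ be the set of atoms that contain the variable $x$. A set of variables is *hierarchical* if any two of their sets $\mathrm{at}(x)$ are nested or disjoint. A CQ is:

- *∃-hierarchical* if its existential variables are hierarchical;
- *all-hierarchical* if all of its variables are hierarchical;
- *q-hierarchical* [4] if it is all-hierarchical and has no free $x$ and existential $y$ with $\mathrm{at}(x)\subsetneq\mathrm{at}(y)$;
- *sq-hierarchical* [19] if it is all-hierarchical and has no free $x$ and arbitrary $y$ with $\mathrm{at}(x)\subsetneq\mathrm{at}(y)$.

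Guarded and simple CQs are as in Section 1, where atoms are connected through shared variables.

A connected all-hierarchical CQ with variables has a *root* variable, which occurs in all of its atoms. An unguarded all-hierarchical CQ has two free variables that share no atom, since otherwise the sets $\mathrm{at}(x)$ of the free variables would form a chain.

**Aggregate queries.** An *aggregate function* $\alpha$ maps finite bags of values to values in polynomial time. We assume that $\alpha(\emptyset)=0$ and that $\alpha$ is not identically zero. A *value function* $\tau$ maps answer tuples to values in polynomial time. It is *localized* if it depends only on the free variables of one atom.

The query $A=\alpha\circ\tau\circ Q$ applies $\alpha$ to the bag of all $\tau(t)$ with $t\in Q(D)$. A database consists of endogenous facts, which are the players, and a set $D^{\mathsf x}$ of exogenous facts. The utility of a coalition $C$ is $A(C\cup D^{\mathsf x})$.

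We say that $\alpha$ is *tractable* on $Q$ if, for every $\tau$, the Shapley value of a given fact in a given database is computable in polynomial time. It is *locally tractable* on $Q$ if this holds for every localized $\tau$. Boolean CQs are excluded because they show $\alpha$ at most one value. As observed in [17], this exclusion is already needed for has-duplicates.

**Sources of hardness.** We use the following known result.

**Theorem 2.1** ([13]; see also [19, Theorem 3.1 and Section 7.3]). *The Shapley value is #P-hard to compute:*

1. *for every non-constant $\alpha\circ\tau\circ Q$ where $Q$ is not ∃-hierarchical;*
2. *for the Boolean CQ $R(x),S(x,y),T(y)$ with exogenous $S$, that is, for the game on the vertices of a bipartite graph whose utility is $\mathbf 1[\text{both ends of some edge are present}]$.*

We also use the following hypothesis.

**Hypothesis 2.2.** *For every $c$ there is a $k$ such that, for all sufficiently large $n$, no Boolean circuit of size $n^c$ decides whether an $n$-vertex graph has a $k$-clique.*

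The hypothesis implies that #P-hard problems have no polynomial-time algorithm. It follows by the standard reduction (cf. [6]) if 3-SAT with $m$ clauses requires circuits of size $2^{\Omega(m)}$ for all large $m$. We ask for hardness at all large lengths because an arbitrary $\alpha$ may be difficult only at rare lengths.

## 3 General Machinery

### 3.1 Three Families of Aggregate Functions

By Möbius inversion, every list $a_1,\dots,a_n$ has a unique *expansion*

$$\alpha(a_S)=\sum_{T\subseteq[n]}c_T\cdot\mathbf 1[S\cap T=\emptyset]\qquad\text{for all }S\subseteq[n]. \tag{2}$$

**Definition 3.1.** An aggregate function $\alpha$ is:

- a *U-statistic* if there are a constant $d$ and kernels $h_0,h_1,\dots$ such that every list satisfies $\alpha(a_{[n]})=\sum_{S\subseteq[n],\,|S|\le d}h_n(a_S)$;
- a *polynomial* if this holds with a kernel that does not depend on $n$;
- *sparse* if, given a list, all pairs $(T,c_T)$ with $c_T\ne0$ can be computed in polynomial time.

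The first notion extends Hoeffding's [9] by allowing any dependence on $n$.

**Theorem 3.2 (Main theorem).** *Assume Hypothesis 2.2, and let $\alpha$ be any aggregate function. Among the non-Boolean CQs without self-joins, those on which $\alpha$ is tractable, and those on which it is locally tractable, are as stated in Table 1.*

To work with the three families, take an indeterminate $z_a$ for each value $a$, and put $u_a=z_a-1$. Represent a bag $B$ by the monomial $z^B=\prod_{a\in B}z_a$, and extend $\alpha$ linearly to all rational polynomials in the $z_a$. Write $F\equiv0$ if $\alpha(Fz^B)=0$ for every bag $B$. Such polynomials form an ideal, and the words *nilpotent* and *unit* will refer to the quotient ring.

For a list $a_1,\dots,a_n$, define the multilinear polynomial

$$M(x_1,\dots,x_n)=\alpha\Big(\prod_{i=1}^n(z_{a_i}-x_iu_{a_i})\Big). \tag{3}$$

At $x_i=\mathbf 1[i\notin S]$ it equals $\alpha(a_S)$. Hence $M(x)=\sum_Tc_T\prod_{i\in T}x_i$, and

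$$c_T=(-1)^{|T|}\,\alpha\Big(\prod_{i\in T}u_{a_i}\prod_{i\notin T}z_{a_i}\Big). \tag{4}$$

**Lemma 3.3.** *In the following products, each factor may use any value $a$, with repetitions allowed.*

1. *$\alpha$ is a polynomial if and only if, for some $d$, every product of $d+1$ factors $u_a$ is $\equiv0$.*
2. *$\alpha$ is a U-statistic if and only if, for some $d$, every product of $d+1$ factors $z_a-z_0$ is $\equiv0$.*
3. *If $\alpha$ is sparse then, for some $d$, every product of $d+1$ factors $z_au_a$ is $\equiv0$.*

*In (1) and (2), the kernels can be chosen to be computable in polynomial time, with $n$ in unary.*

*Proof.* For the "if" directions, expand $\prod_i(1+u_{a_i})$ and $\prod_i(z_0+(z_{a_i}-z_0))$. This gives the efficiently computable kernels

$$h(a_S)=\alpha\Big(\prod_{i\in S}u_{a_i}\Big)\qquad\text{and}\qquad h_n(a_S)=\alpha\Big(z_0^{\,n-|S|}\prod_{i\in S}(z_{a_i}-z_0)\Big).$$

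Conversely, apply $\alpha$ to a monomial times $d+1$ factors. The result is an alternating sum over two choices at each of $d+1$ positions, and in (2) all bags in this sum have the same size. Each kernel term ignores one of these positions, so it cancels.

For (3), choose $d$ such that lists of encoding length $L$ have $O(L^d)$ nonzero coefficients. Suppose that $\alpha(z^B\prod_{a\in V}(z_au_a)^{e_a})\ne0$, where $\sum_a e_a=d+1$ and the finite set $V$ contains the values of $B$.

For large $N$, multiply by suitable powers of $z_a-u_a=1$ and expand. We obtain $\alpha(\prod_{a\in V} z_a^{N-j_a}u_a^{j_a})\neq0$ for some $j_a$ with $e_a\le j_a\le N-e_a$. By (4), the list with $N$ copies of each $a\in V$ has at least $\prod_a\binom N{j_a}\ge\prod_a\binom N{e_a}=\Omega(N^{d+1})$ nonzero coefficients. Its length is $O(N)$, a contradiction. ∎

Every polynomial is sparse: in the kernel representation of $\alpha(a_S)$, expand each product of at most $d$ indicators $\mathbf 1[i\in S]=1-\mathbf 1[i\notin S]$.

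### 3.2 Algorithmic Template

Let $D'$ retain each fact of $D$ independently with a given rational probability. All of our algorithms compute $\mathbb E[A(D')]$. This suffices by (1), since the integrand is a polynomial in $p$ that can then be interpolated.

The next lemma uses the standard recursion for hierarchical queries [1, 7, 16, 19]. It also applies to Boolean CQs.

**Lemma 3.4.** *Fix $Q$ and $d$. Given $W\subseteq Q(D)$ with $|W|\le d$, the following are computable in polynomial time:*

1. *$\Pr[W\subseteq Q(D')]$, if $Q$ is ∃-hierarchical;*
2. *$\Pr[W\subseteq Q(D')\text{ and }|Q(D')|=n]$, if $Q$ is q-hierarchical;*
3. *$\Pr[Q(D')\cap(U\mathbin\triangle W)=\emptyset]$, if $Q$ is all-hierarchical and membership in the given set $U\subseteq Q(D)$ depends only on the free variables of one atom.*

*Proof.* We decompose $Q$ by two operations. A *split* separates a subquery into the components connected by variables that are not yet fixed. A *branch* fixes a root variable of a connected subquery to each constant in turn.

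The children of either operation use disjoint sets of facts, and the recursion tree has polynomial size. It therefore suffices to give each node a *state* that has polynomially many possible values and is obtained by combining the states of its children one at a time. The distributions of the states are then computed bottom-up by convolution.

(1) Split and branch with respect to existential variables only. The state has a bit for each $t\in W$, telling whether the subquery holds when the free variables are set as in $t$. Splits take conjunctions and branches take disjunctions. A leaf is a single atom, and its state depends on at most $d$ facts.

(2) Use all variables. A connected subquery that has an unfixed free variable has a free root, and we branch on that root. The state holds the number of answers of the subquery. It also holds a bit for each $t\in W$, telling whether some homomorphism agrees with $t$ on the free variables of the subquery's atoms, fixed or not. Bits combine as in (1). Counts are multiplied at splits and added at free branches. At an existential branch the subquery is Boolean, and we take the maximum.

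(3) Use all variables, and label each fact with a bit vector indexed by $W\cup\{*\}$. Bit $t$ tells whether the fact agrees with $t$ on the free variables of its atom. Bit $*$ is 1, except for facts of the distinguished atom that agree with no member of $U$.

Label a homomorphism with the conjunction of the labels of its facts. For a homomorphism of the whole query, this label determines whether its answer lies in $U\mathbin\triangle W$. The state is the set of labels of all homomorphisms of the subquery, so it has constantly many possible values. Branches take unions and splits take pairwise conjunctions. ∎

### 3.3 General Reductions

Our lower bounds concern the following games, in which the values are part of the input. A class of games is *solvable* if its Shapley values are computable in polynomial time.

- A *coverage game* is the game of $\alpha$ over $Q(x)\leftarrow R(x,y),S(y)$, with a given value for each answer.
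- A *gated coverage game* is the same for $Q(x)\leftarrow R(x),S(x,y),T(y)$.
- An *edge game* is given by a bipartite graph whose edges are labeled with values. Each vertex is a player or is exogenous. The utility is $\alpha$ of the labels of the edges with both ends present.
- A *biclique game* is an edge game on a disjoint union of complete bipartite graphs.

**Lemma 3.5.** *Let $x$ be a free variable of $Q$, and let $y$ be another variable.*

1. *Suppose that $\alpha$ is locally tractable on $Q$, that $x$ and $y$ share an atom, and that $\mathrm{at}(y)\not\subseteq\mathrm{at}(x)$.*
   - *If $y$ is existential, then coverage games are solvable.*
   - *If $y$ is existential and $\mathrm{at}(x)\not\subseteq\mathrm{at}(y)$, then gated coverage games are solvable.*
   - *If $y$ is free and $\mathrm{at}(x)\not\subseteq\mathrm{at}(y)$, then edge games are solvable.*
2. *Suppose that $\alpha$ is tractable on $Q$, that $y$ is free, and that $x$ and $y$ share no atom. Then edge games on complete bipartite graphs are solvable. If, in addition, $Q$ is all-hierarchical and $x,y$ lie in one component, then biclique games are solvable.*

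*Proof.* Each game has an underlying bipartite graph. Delete all vertices and facts that cannot contribute to an answer or an edge. For every remaining edge $(b,c)$, put into $D$ the images of all atoms under the assignment that maps $x$ to $b$, $y$ to $c$, and all other variables to one fixed constant. For biclique games, map a root variable of the component of $x$ and $y$ to the index of the biclique instead. This root differs from $x$ and $y$.

Since $Q$ has no self-joins, in each case these assignments are exactly the homomorphisms from $Q$ to $D$.

The facts of an atom that contains $x$ but not $y$ correspond to the left vertices. Those of an atom that contains $y$ but not $x$ correspond to the right vertices, and those of an atom that contains both correspond to the edges. The assumptions provide an atom of each kind that the game needs. Choose one of each, make the facts that represent players endogenous, and make all other facts exogenous.

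The answers correspond to left vertices if $y$ is existential, and to edges if $y$ is free. Encode in the constant $b$ the value of $b$, or the labels of its edges. One fixed value function then reads the required value from $x$, or from $x$ and $y$. In case (1) it is localized. ∎

## 4 Sparse Aggregate Functions

**Theorem 4.1.**

1. *A sparse $\alpha$ is locally tractable on every all-hierarchical CQ. A sparse U-statistic is tractable on every all-hierarchical CQ.*
2. *Assume Hypothesis 2.2. If the coverage games of $\alpha$ are solvable, then $\alpha$ is sparse.*

### 4.1 Algorithm

Compute the expansion for the list of values of the answers in $Q(D)$. Then

$$\mathbb E[A(D')]=\sum_Tc_T\Pr[Q(D')\cap T=\emptyset].$$

Suppose that $c_T\ne0$. For each value $a$, let $i_a$ and $o_a$ count the answers of value $a$ inside and outside $T$. By (4) and Lemma 3.3(3), we have $\sum_a\min(i_a,o_a)\le d$. Thus $T=U\mathbin\triangle W$, where $|W|\le d$ and membership in $U$ depends only on the value of an answer. If $\tau$ is localized, Lemma 3.4(3) applies.

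If $\alpha$ is also a U-statistic, take one $d$ for both parts (2) and (3) of Lemma 3.3. Since

$$z_au_b=z_au_a-z_a(z_a-z_0)+z_a(z_b-z_0),$$

every product of $2d+1$ factors of the form $z_au_b$ is $\equiv0$. By (4), either $T$ or its complement has at most $2d$ elements. So Lemma 3.4(3) applies with $U=\emptyset$ or $U=Q(D)$, for every $\tau$. This proves Theorem 4.1(1).

### 4.2 Hardness

Assume that coverage games are solvable. Consider a list $a_1,\dots,a_n$ of encoding length $L\ge n$, and let $\mathcal F=\{T:c_T\ne0\}$.

For $E\subseteq[n]$, let $\chi_E(T)=|T\cap E|\bmod 2$. A *parity form* is a function $w=w_0+\sum_Ew_E\chi_E$ with integer coefficients. Its *weight* $\|w\|$ is the sum of their absolute values. Define

$$\langle w\rangle=\sum_{T:\,w(T)=0}c_T.$$

**Lemma 4.2.** *The number $\langle w\rangle$ is computable in time polynomial in $L$ and $\|w\|$.*

*Proof.* Given $E_1,\dots,E_m\subseteq[n]$, take the endogenous facts $S(j)$ for $j\in[m]$ and $R(i,j)$ for $i\in E_j$. Give the answer $i$ the value $a_i$. By (2), the expected utility when each fact has probability $p$ is

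$$Z(p)=\sum_Tc_T\prod_{j=1}^m\Big(1-p+p(1-p)^{|T\cap E_j|}\Big).$$

We recover $Z$ by adding interchangeable players, as in [10, 13]. Add $r+1$ new endogenous facts $S(j')$, each with exogenous facts $R(i,j')$ for all $i\in[n]$. By (1), each new player has Shapley value

$$\int_0^1(1-p)^r\big(\alpha(a_{[n]})-Z(p)\big)\,dp.$$

These moments, for $r=0,\dots,m(n+1)$, determine $Z$.

At $p=2$, the $j$th factor is $1$ if $|T\cap E_j|$ is even and $-3$ otherwise. So $Z(2)=\sum_{s=0}^mC_s(-3)^s$, where $C_s$ is the sum of the $c_T$ with $\sum_j\chi_{E_j}(T)=s$. Repeating every set $t$ times gives $\sum_sC_s(-3)^{st}$. For $t=0,\dots,m$ this is an invertible Vandermonde system, so we obtain every $C_s$.

Finally, write $w=w_0+w^+-w^-$, where $w^+$ and $w^-$ are sums of parities. Apply the above to $(\|w\|+1)w^++w^-$, whose value determines both $w^+$ and $w^-$. ∎

The next proof uses the isolation method of Valiant and Vazirani [21].

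**Lemma 4.3.** *Under Hypothesis 2.2, $|\mathcal F|$ is bounded by a polynomial in $L$.*

*Proof.* Suppose not, and fix $k$. There are arbitrarily long lists with $|\mathcal F|\ge(2L)^k$. Take one, and choose $N=2^\ell$ with $L\le N<2L$. We decide $k$-Clique on graphs with vertex set $\mathbb F_2^\ell$.

For each $e\in\{0,\dots,n+1\}$, choose a uniformly random affine map

$$h:\mathbb F_2^n\to(\mathbb F_2^\ell)^k\times\mathbb F_2^e.$$

Identify sets with their indicator vectors. Call $T$ *accepted* if $h(T)$ is an ordered $k$-clique followed by $e$ zeros.

Let $w(T)$ be $N^2$ times the number of violated conditions. The conditions are the $\binom k2$ adjacencies and the vanishing of the last $e$ bits. Each depends on at most $2\ell$ bits of $h(T)$. By Fourier expansion, $N^2$ times its indicator is a combination of at most $N^2$ characters of these bits, with integer coefficients of absolute value at most $N^2$. Each character equals $\pm(1-2\chi_E(T))$ for some $E$. Hence $w$ is a parity form of weight $O(k^2N^4)$, and it vanishes exactly on the accepted sets.

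Answer "yes" if $\langle w\rangle\ne0$ for some $e$. If there is no clique, the answer is always "no."

Suppose that there are $s\ge1$ ordered cliques. The expected number of accepted members of $\mathcal F$ is $\mu_e=|\mathcal F|s/(N^k2^e)$. We have $\mu_0\ge1$ and $\mu_{n+1}\le1/2$, so $\mu_e\in(1/4,1/2]$ for some $e$. The images of distinct sets are pairwise independent. Thus exactly one member of $\mathcal F$ is accepted with probability at least $\mu_e-\mu_e^2\ge3/16$, and in that case $\langle w\rangle\ne0$.

After $O(N^2)$ repetitions, one choice of the random bits is correct for all $N$-vertex graphs [2]. Hard-wire this choice and the list. By Lemma 4.2, for infinitely many $N$ we obtain circuits of size $(kN)^{c}$, where $c$ does not depend on $k$. This contradicts Hypothesis 2.2. ∎

It remains to find the terms. We use sparse interpolation in the spirit of Klivans and Spielman [12].

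**Lemma 4.4.** *Given a bound $K\ge|\mathcal F|$, the expansion is computable in time polynomial in $L$ and $K$.*

*Proof.* For $\sigma\subseteq[i]$, the function $m_\sigma(T)=|(T\cap[i])\mathbin\triangle\sigma|$ is a parity form. So is $w_\rho(T)=\sum_{j\in T}(2^j\bmod\rho)$ for a prime $\rho$. For $0\le s<n\rho$, the form $w=n\rho\, m_\sigma+w_\rho-s$ vanishes exactly when $T\cap[i]=\sigma$ and $w_\rho(T)=s$.

We claim that some $T_0\in\mathcal F$ has $T_0\cap[i]=\sigma$ if and only if $\langle w\rangle\ne0$ for some $s$ and some $\rho$ among the first $nK$ primes. The "if" direction is immediate.

For the converse, let $T\ne T_0$. The difference $\sum_{j\in T}2^j-\sum_{j\in T_0}2^j$ is nonzero and smaller than $2^{n+1}$ in absolute value, so it has at most $n$ prime divisors. Hence one of the first $nK$ primes satisfies $w_\rho(T)\ne w_\rho(T_0)$ for all other $T\in\mathcal F$. With $s=w_\rho(T_0)$ we get $\langle w\rangle=c_{T_0}\neq 0$.

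Using this test, compute the sets $\{T\cap[i]:T\in\mathcal F\}$ for $i=1,\dots,n$. Each has at most $K$ members, so each step has at most $2K$ candidates. At $i=n$ we have $c_\sigma=\langle m_\sigma\rangle$. ∎

Lemmas 4.3 and 4.4 prove Theorem 4.1(2).

## 5 Polynomials and U-Statistics

**Theorem 5.1.**

1. *A polynomial is tractable on every ∃-hierarchical CQ. A U-statistic is tractable on every q-hierarchical CQ.*
2. *Assume Hypothesis 2.2. If the edge games of $\alpha$ are solvable, then $\alpha$ is a polynomial. If its biclique games are solvable, then it is a U-statistic.*

### 5.1 Algorithm

Write $\tau(W)$ for the bag of values of $W$. For a U-statistic,

$$\mathbb E[A(D')]=\sum_{W\subseteq Q(D),\,|W|\le d}\ \ \sum_{n=|W|}^{|Q(D)|}h_n(\tau(W))\cdot\Pr[W\subseteq Q(D')\text{ and }|Q(D')|=n].$$

For a polynomial, the inner sum is $h(\tau(W))\Pr[W\subseteq Q(D')]$. Lemmas 3.3 and 3.4 now give Theorem 5.1(1).

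### 5.2 Hardness

We prove both statements of Theorem 5.1(2) together. For edge games, let $\zeta=1$, and let a *blank* pair of vertices be a non-edge. For biclique games, let $\zeta=z_0$, and let a blank pair be an edge labeled $0$. Either way, a blank pair whose ends are present contributes the factor $\zeta$ to the monomial of the bag.

Suppose that the games are solvable but the conclusion fails, and fix $k$. We construct circuits of size $O(n^c)$ for $k$-Clique, for infinitely many $n$, where $c$ does not depend on $k$. Constants hidden in $O(\cdot)$ may depend on $k$.

**The witness.** By Lemma 3.3, $\alpha$ is nonzero on a monomial times $k^2+1$ factors of the form $z_a-\zeta$. Let $V$ be the finite set of values involved, together with $0$. Index $k^2$ of the factors by pairs $(i,j)\in[k]^2$. For polynomials $F$ in the $z_a$ with $a\in V$, define

$$\beta(F)=\alpha\Big(F\prod_{i,j\in[k]}(z_{a_{ij}}-\zeta)\Big).$$

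For $m\in\mathbb N^V$, write $u^m=\prod_au_a^{m_a}$ and $|m|=\sum_a m_a$. The remaining factor vanishes when all $z_a$ equal $1$. Expanding it, together with the monomial, in the basis $u^m$ shows that

$$\mathcal M=\{m:|m|\ge1\text{ and }\beta(u^m)\ne0\}$$

is nonempty.

**Construction.** Let $G$ be an $n$-vertex graph, and let $\mathrm{cl}(G)$ be its number of ordered $k$-cliques. Take left classes $X_1,\dots,X_k$ and right classes $Y_1,\dots,Y_k$ of players, each a copy of the vertex set of $G$. A pair in the *block* $X_i\times Y_j$ is *good* if $i=j$ and its ends are the same vertex of $G$, or if $i\ne j$ and its ends are adjacent. A choice of one vertex per class makes all $k^2$ pairs good exactly when it describes an ordered $k$-clique.

For $J\subseteq[k]^2$, define a game in which the good pairs of each block $(i,j)\in J$ have the label $a_{ij}$, and all other left–right pairs are blank.

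Suppose that a coalition contains $e_{ij}$ good pairs and $e'_{ij}$ other pairs of block $(i,j)$. Summing its monomials over all $J$, with signs $(-1)^{k^2-|J|}$, gives

$$\prod_{i,j}\big(z_{a_{ij}}^{e_{ij}}-\zeta^{e_{ij}}\big)\zeta^{e'_{ij}}=\prod_{i,j}(z_{a_{ij}}-\zeta)\,\psi_{ij},\qquad\text{where }\ \psi_{ij}=\zeta^{e'_{ij}}\sum_{s=0}^{e_{ij}-1}z_{a_{ij}}^s\zeta^{e_{ij}-1-s}.$$

Let $\Psi(p)=\mathbb E[\prod_{i,j}\psi_{ij}]$, where each player is present with probability $p$. This polynomial has degree at most $2kn$ in $p$.

The product of the $\psi_{ij}$ vanishes if the coalition misses a class. If the coalition has exactly one vertex per class, the product is $1$ for a clique and $0$ otherwise. Therefore

$$\Psi(p)=\mathrm{cl}(G)\,p^{2k}+\text{terms of higher degree in }p. \tag{5}$$

Now add isolated edges to each game. Add $t+1$ edges with a label $a\in V$, each having one player and one exogenous end, and let $f$ be one of these players. Add also fully exogenous edges labeled by a bag $B$ over $V$. When $\zeta=z_0$, the result is still a biclique game. By (1), the signed sum over $J$ of the Shapley values of $f$ is

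$$\int_0^1\beta\big(u_a(1+pu_a)^tz^B\,\Psi(p)\big)\,dp. \tag{6}$$

We can thus compute (6) by solving $2^{k^2}$ games with $O(n^2+t+|B|)$ edges each.

**Case 1: $\mathcal M$ is infinite.** Take $m\in\mathcal M$, and let $m_a=r+1$ be its largest entry. Expand $u^m/u_a^{r+1}$ into monomials in the $z$-variables. One of them, say $z^B$, satisfies $\beta(u_a^{r+1}z^B)\ne0$, and $|B|\le|V|(r+1)$.

Let $n=\lfloor r/(2k)\rfloor$. The polynomial $P(p)=\beta(u_a^{r+1}z^B\Psi(p))$ has degree at most $r$. For $0\le j\le r$ we have

$$p^ju_a^{r+1}=u_a\big((1+pu_a)-1\big)^j(z_a-1)^{r-j}.$$

So the $j$th moment of $P$ is an explicit combination of $O(r^2)$ numbers of the form (6), each with $t\le r$ and a bag of size $O(r)$. We can therefore compute $P$.

By (5), the coefficient of $p^{2k}$ in $P$ is $\mathrm{cl}(G)\,\beta(u_a^{r+1}z^B)$. Hard-wiring $a$, $r$, and $B$ gives the required circuit for this $n$. Since $\mathcal M$ is infinite, infinitely many $n$ occur.

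**Case 2: $\mathcal M$ is finite.** Take $m\in\mathcal M$ with $|m|$ maximal. Then $\beta(u^mF)=\beta(u^m)F(1,\dots,1)$ for every $F$. When all $z_a$ equal $1$, we have $\psi_{ij}=e_{ij}$.

Choose $a$ with $m_a\ge1$, and expand $u^m/u_a$ into $O(1)$ monomials. Using (6) with $t=0$ and dividing by $\beta(u^m)$, we compute

$$I=\int_0^1\mathbb E\Big[\prod_{i,j}e_{ij}\Big]\,dp.$$

Do the same after replacing each vertex $v$ of each class by $N$ twins, and call the result $I(N)$. Now $e_{ij}=\sum n_xn_y$, summed over the good pairs $(x,y)$ of the original block. The $n_v$ are independent binomial variables with parameters $N$ and $p$.

Expanding $\prod_{i,j} e_{ij}$ gives a term $\prod_vn_v^{t_v}$ for each choice of one good pair per block. For $t\ge1$, the moment $\mathbb E[n_v^t]$ is a polynomial in $N$ of degree $t$ that is divisible by $N$. So $I(N)$ is a polynomial of degree at most $2k^2$, which we interpolate.

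Every term involves at least $2k$ distinct vertices. It involves exactly $2k$ precisely when it comes from an ordered clique, and then each of these vertices has $t_v=k$. Hence the coefficient of $N^{2k}$ in $I(N)$ is

$$\mathrm{cl}(G)\int_0^1\kappa(p)^{2k}\,dp,$$

where $\kappa(p)$ is the coefficient of $N$ in $\mathbb E[n_v^k]$. The term of $\mathbb E[n_v^k]$ that is linear in $p$ is $Np$. Thus $\kappa\ne0$, and the integral is positive. We obtain the required circuits for every $n$.

In both cases, the exponent depends only on the algorithm that solves the games. This contradicts Hypothesis 2.2 and proves Theorem 5.1(2). ∎

## 6 The Classification

Two cases remain, both concerning sparse functions. Their hardness needs no hypothesis.

**Lemma 6.1.** *Let $\alpha$ be sparse.*

1. *If $\alpha$ is not a polynomial, then the Shapley value is #P-hard for its gated coverage games.*
2. *If $\alpha$ is not a U-statistic, then the Shapley value is #P-hard for its edge games on complete bipartite graphs.*

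*Proof.* Take $d$ from Lemma 3.3(3). We reduce from the game of Theorem 2.1(2) on a bipartite graph $G$.

(1) If every $u_a$ were nilpotent, then every $z_a=1+u_a$ would be a unit, and Lemma 3.3 would make $\alpha$ a polynomial. So some $a$ has $u_a^{d+1}\not\equiv0$, while $z_a^{d+1}u_a^{d+1}\equiv0$.

Multiply $u_a^{d+1}$ by the largest power of $z_a$ that leaves it $\not\equiv0$, and then by a suitable monomial and scalar. This gives a fixed polynomial $F$ with $\alpha(F)=1$ and $z_aF\equiv0$. Hence $\alpha(Fz_a^i)=\mathbf 1[i=0]$.

View $G$ as a gated coverage game in which all answers have the value $a$. For each monomial $z^B$ of $F$, form a game by adding exogenous answers with the values $B$. Combine these games with the coefficients of $F$. The resulting utility is $\mathbf 1[\text{no edge of }G\text{ is present}]$, so linearity completes the reduction.

(2) Suppose that every $z_a-z_0$ is nilpotent. The element $2z_0-1$ is a unit, since its square is $1+4z_0u_0$. Adding the nilpotent $z_a-z_0$ shows that $z_a+z_0-1$ is a unit too. We have

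$$(z_a-z_0)(z_a+z_0-1)=z_au_a-z_0u_0.$$

So every product of $d+1$ factors $z_a-z_0$ is $\equiv0$, and $\alpha$ is a U-statistic, a contradiction.

Thus some $z_a-z_b$ is not nilpotent. Every monomial of $(z_a-z_b)^{2d+1}$ is divisible by $z_a^{d+1}$ or by $z_b^{d+1}$. After possibly swapping $a$ and $b$, we therefore have

$$F_1=z_b^{d+1}(z_a-z_b)^{d+1}\not\equiv0.$$

Lemma 3.3(3) gives $u_b^{d+1}F_1\equiv0$. It also gives $z_a^{d+1}F_1\equiv0$, because $z_az_b(z_a-z_b)=z_b(z_au_a)-z_a(z_bu_b)$.

Proceeding as in (1), we obtain a *homogeneous* $F$, say of degree $s_0$, with $\alpha(F)=1$, $z_aF\equiv0$, and $u_b^{d+1}F\equiv0$. Hence

$$\alpha(Fz_a^iz_b^j)=\mathbf 1[i=0]\cdot P(j),\qquad\text{where }\ P(j)=\sum_{t\le d}\binom jt\alpha(Fu_b^t)$$

is a fixed nonzero polynomial.

Add to $G$ a set of $r\ge1$ exogenous left vertices and $s\ge s_0$ exogenous right vertices. Label the edges of $G$ with $a$. Label $s_0$ fixed pairs of new vertices according to a monomial of $F$, and label all other left–right pairs with $b$. Combining these games with the coefficients of $F$ gives the utility

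$$\mathbf 1[\text{no edge of }G\text{ is present}]\cdot P\big((n_1+r)(n_2+s)-s_0\big),$$

where $n_1$ and $n_2$ count the present vertices on the two sides of $G$.

Taking $\deg P$ finite differences in each of $r$ and $s$ turns the second factor into a fixed nonzero constant. Linearity again completes the reduction. ∎

*Proof of Theorem 3.2.* The tractability claims follow from Theorems 4.1(1) and 5.1(1), since every value function on a guarded CQ is localized.

For the converse, suppose that $\alpha$ is locally tractable on $Q$. We establish three implications.

- *$Q$ is ∃-hierarchical.* Choose $B$ with $\alpha(B)\ne0$, and let $\tau$ read its value from one free variable. Some database then yields the bag $B$. So $A$ is not constant, and Theorem 2.1(1) applies.
- *If $Q$ is not all-hierarchical, then $\alpha$ is a polynomial.* Take variables $x$ and $y$ whose sets of atoms intersect and are incomparable. One of them, say $x$, is free. If $y$ is free, apply Lemma 3.5(1) and Theorem 5.1(2). Otherwise, both coverage games and gated coverage games are solvable. Then $\alpha$ is sparse by Theorem 4.1(2), and it is a polynomial by Lemma 6.1(1).
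- *If $Q$ is all-hierarchical but not q-hierarchical, then $\alpha$ is sparse.* Apply Lemma 3.5(1) and Theorem 4.1(2).

Since polynomials are sparse U-statistics, this gives the last column of Table 1.

Now suppose that $\alpha$ is tractable on an all-hierarchical $Q$ and is not a U-statistic. If some component of $Q$ were unguarded, biclique games would be solvable by Lemma 3.5(2), contradicting Theorem 5.1(2). If $\alpha$ is sparse, then Lemmas 3.5(2) and 6.1(2) show that $Q$ itself is guarded. Together with the three implications, this gives the other column. ∎

Our algorithms compute expectations, and the Shapley value reduces to expectations. We conclude the following.

**Corollary 6.2.** *Under Hypothesis 2.2, Table 1 also holds for computing the expected value of $\alpha\circ\tau\circ Q$ over a tuple-independent probabilistic database.*

**Example 6.3.** Lemma 3.3 gives two convenient tests.

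- If $\alpha$ is sparse, then $n\mapsto\alpha(z^Bz_a^n)$ agrees with a polynomial for $n>d$, where $d$ does not depend on $B$. Average and variance fail this test with a single one and $n$ zeros. Quantiles fail it with many ones and $n$ zeros.
- If $\alpha$ is a U-statistic, then $j\mapsto\alpha(z_1^jz_0^{n-j})$ is a polynomial of degree at most $d$ for every $n$. Min, max, count-distinct, and quantiles fail this test.

Average and variance are U-statistics with $d=1$ and $d=2$. Min, max, and count-distinct are sparse, as each combines one existence test per distinct value. For fixed $k\ge1$, the function "count $\ge k$" depends only on the size of the bag and has $O(n^k)$ nonzero coefficients. It is not a polynomial, being bounded and non-constant.

Has-duplicates is not sparse, since a list with $n$ values, each occurring twice, has at least $3^n$ nonzero coefficients. It is not a U-statistic either, since it is nonzero on $\prod_{i=1}^n z_{a_i}(z_{a_i}-z_{b_i})$ for $2n$ distinct values. ◇

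**Remark 6.4.** The lower bounds cannot all be strengthened to #P-hardness, unless #P has quasi-polynomial algorithms. Let $n_a$ be the multiplicity of $a$, and let $d(a)\ge1$ grow logarithmically with the length of $a$. The function $\sum_a\binom{n_a}{d(a)}$ is not a polynomial. Yet the algorithm of Section 5.1 handles it in quasi-polynomial time on every ∃-hierarchical CQ. ◇

## 7 Discussion: The Remaining CQs

### 7.1 The Simple CQs Form a Frontier

The three families do not account for all tractable functions on simple CQs. In fact, the bound in the last row of Table 1 is attained.

**Proposition 7.1.** *Let $\alpha(B)=\max B$ if $|B|$ is prime, and $\alpha(B)=0$ otherwise. Then $\alpha$ is neither sparse nor a U-statistic, and it is tractable on every simple CQ.*

*Proof.* The function fails both tests of Example 6.3.

The components of a simple CQ are independent. The number of answers is prime exactly when one component has a prime number of answers and each of the others has one. Enumerate the former component and the unique answers of the others. Lemma 3.4(2) gives the probabilities of these unique answers.

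Once they are fixed, $\tau$ is determined by the atom that contains all free variables of the remaining component. Extend the state in Lemma 3.4(2) by the largest value of a fact of this atom that takes part in a homomorphism. This gives the joint distribution of the count and the maximum. ∎

### 7.2 From One Atom to SQ-Hierarchical CQs

Standke and Kimelfeld ask whether the sq-hierarchical CQs are the "ultimate extension" of a single relation. They are, when single-relation queries may use projection. No complexity assumption is needed.

**Theorem 7.2.** *If $\alpha$ is tractable on $Q(x)\leftarrow R(x,y)$, then it is locally tractable on every sq-hierarchical CQ.*

*Proof.* We first show how to evaluate the polynomial $M$ of (3) for a given list $a_1,\dots,a_n$.

*Small weights.* Given $k_1,\dots,k_n\in\mathbb N$ in unary, give the answer $i$ the value $a_i$ and $k_i$ endogenous facts $R(i,\cdot)$. Let $Z_i(p)$ be the expected utility when only the first $i$ answers are used. Then $Z_0=0$ and

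$$Z_i-Z_{i-1}=\big(1-(1-p)^{k_i}\big)Y_i,$$

where $Y_i(p)$ is the expected gain from adding $a_i$ to the earlier answers.

If answer $i$ instead has $r+1$ facts, each of them has Shapley value $\int_0^1(1-p)^rY_i(p)\,dp$. So we can compute every $Y_i$, and hence $Z_n=\sum_Tc_T(1-p)^{k(T)}$, where $k(T)=\sum_{i\in T}k_i$. This gives all the numbers $C_s=\sum_{T:\,k(T)=s}c_T$.

*Denominators.* Let $\Delta$ be the least common denominator of the $c_T$. For $k\in[2n]^n$, the least common denominator $\Delta_k$ of the $C_s$ has polynomially many bits, because the $C_s$ are computed in polynomial time.

For a prime $\rho$ that divides $\Delta$, consider the sets $T$ for which the denominator of $c_T$ contains the full power of $\rho$ in $\Delta$. By the isolation lemma [14], for at least half of all $k$, exactly one of these sets minimizes $k(T)$. That power of $\rho$ then divides $\Delta_k$. Thus $\log\Delta\le2\,\mathbb E_k[\log\Delta_k]$, and $\Delta$ has polynomially many bits.

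*Arbitrary weights.* As in Valiant's treatment of the permanent [20], we work modulo small primes. Let $x$ be a vector of positive integers. Write $M(x)=\Gamma/\Delta$, where $|\Gamma|,\Delta\le H$ for a known bound $H$ with polynomially many bits. Choose polynomially bounded primes that divide no $x_i$ and whose product $\Pi$ exceeds $2H^4$.

For each such prime $\rho$, find a primitive root $g$ and exponents $k_i<\rho$ with $g^{k_i}=x_i \pmod\rho$. If $\rho\nmid\Delta$, then $\sum_sC_sg^s=M(x)\pmod\rho$. Combine the residues of these sums into one residue $\xi$ modulo $\Pi$, using $0$ where a residue is undefined.

The primes that divide $\Delta$ may give wrong residues, which we correct as in [5]. Their product $E$ is at most $H$, and the lattice $\{(v,w)\in\mathbb Z^2:v=\xi w\pmod\Pi\}$ contains $(E\Gamma,E\Delta)$. The determinant of this vector and a shortest nonzero lattice vector is a multiple of $\Pi$ of absolute value at most $2H^4$. The two vectors are therefore parallel, and two-dimensional lattice reduction yields $M(x)$.

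For integer vectors $x'$ and $x''$, we can now interpolate the polynomial $(r,s,t)\mapsto M(r\cdot(1,\dots,1)+sx'+tx'')$ from points with large $r$. Hence we can evaluate $M$ at all complex points with rational real and imaginary parts.

*The query.* Let $Q$ be sq-hierarchical. Let $Q_1$ be the component on which $\tau$ is localized, and let $Q_2$ be the rest of $Q$. All free variables of $Q_1$ are roots, so its answers occur independently. Lemma 3.4 gives their probabilities $\pi_i$, as well as the distribution of the number $t$ of answers of $Q_2$.

Let $a_i$ be the values of the answers of $Q_1$. It remains to compute, for each $t\geq 1$,

$$\alpha\Big(\prod_i\big(1-\pi_i+\pi_iz_{a_i}^t\big)\Big). \tag{7}$$

Let $x_{i1},\dots,x_{it}$ be the complex roots of the monic polynomial $\pi_ix^t+(1-\pi_i)(x-1)^t$. Then

$$\prod_{j=1}^t(z_{a_i}-x_{ij}u_{a_i})=\pi_iz_{a_i}^t+(1-\pi_i)(z_{a_i}-u_{a_i})^t=1-\pi_i+\pi_iz_{a_i}^t.$$

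So (7) is the value of $M$ at these roots, for the list with $t$ copies of each $a_i$.

The roots and the coefficients of $M$ are at most exponentially large. Approximating the roots therefore gives (7) to any polynomial number of bits in polynomial time. The number (7) is rational, and its denominator divides the product of the denominators of the $\pi_i$ and the $\Delta$ of this list. Continued fractions thus recover it exactly. ∎

**Corollary 7.3.** *Assume Hypothesis 2.2, and let $\alpha$ be tractable on all single-atom CQs. The class of CQs on which $\alpha$ is locally tractable is the ∃-hierarchical class, the all-hierarchical class, or a class that contains the sq-hierarchical CQs and is contained in the q-hierarchical CQs.*

## 8 Concluding Remarks

Under Hypothesis 2.2, three properties of an aggregate function determine whether its Shapley value is tractable on any non-Boolean, self-join-free CQ that is not simple. In each tractable case, the algorithm applies linearity to polynomially many events of the three kinds in Lemma 3.4. No aggregate function, however it is defined, is tractable on these CQs without admitting such an algorithm.

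The main open problem is to refine the last row of Table 1. In particular, we do not know whether some aggregate function has a frontier, for localized value functions, that lies strictly between the sq-hierarchical and q-hierarchical classes. It would also be of interest to extend the classification of arbitrary aggregate functions to self-joins and unions, and to prove the lower bounds for the Banzhaf value.

## References

1. M. Abo Khamis, J. Comer, P. G. Kolaitis, S. Roy, and V. Tannen. A unifying algorithm for hierarchical queries. arXiv:2506.10238, 2025.
2. L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
3. O. Abramovich, D. Deutch, N. Frost, A. Kara, and D. Olteanu. Advancing fact attribution for query answering: Aggregate queries and novel algorithms. arXiv:2506.16923, 2025.
4. C. Berkholz, J. Keppeler, and N. Schweikardt. Answering conjunctive queries under updates. *PODS*, 2017.
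5. J. Böhm, W. Decker, C. Fieker, and G. Pfister. The use of bad primes in rational reconstruction. *Mathematics of Computation* 84, 2015.
6. J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 2006.
7. N. Dalvi and D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB Journal* 16, 2007.
8. R. Fink, L. Han, and D. Olteanu. Aggregation in probabilistic databases via knowledge compilation. *PVLDB* 5, 2012.
9. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.
10. A. Kara, D. Olteanu, and D. Suciu. From Shapley value to model counting and back. *PODS*, 2024.
11. P. Khani and I. Assent. Closed-form predicate-level Shapley attribution for sliding-window aggregates. arXiv:2608.23087, 2026.
12. A. R. Klivans and D. A. Spielman. Randomness efficient identity testing of multivariate polynomials. *STOC*, 2001.
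13. E. Livshits, L. Bertossi, B. Kimelfeld, and M. Sebag. The Shapley value of tuples in query answering. *Logical Methods in Computer Science* 17(3), 2021.
14. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
15. G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.
16. C. Ré and D. Suciu. The trichotomy of HAVING queries on a probabilistic database. *VLDB Journal* 18, 2009.
17. P. Senellart and A. Gnatenko. Machine-checking two years of database theory complexity results, with logic and with machines. arXiv:2612.18682, 2026.
18. L. S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, 1953.
19. C. Standke and B. Kimelfeld. Tractability frontiers of the Shapley value for aggregate conjunctive queries. arXiv:2509.13565, 2025.
20. L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science* 8, 1979.
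21. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
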